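# Gradient-Aware Over-the-Air Aggregation without a Genie: A Tapered Superposition Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the band-limited coordinate descent algorithm of Zhang, Li and Dedeoglu, $M$ devices average $K$ gradient coordinates over $K$ subcarriers. Their centralized benchmark allocates power according to the gradient values, and it needs every node, including the receiver, to know all the gradients. We ask how much of its performance survives without that knowledge. For $\ell_1$-bounded updates over flat channels, we determine the answer up to universal constants. The best distributed scheme has a worst-case mean squared error of $\Theta(\log(2+1/E_{avg}))$ times that of the benchmark, where $E_{avg}$ is the total signal-to-noise ratio per subcarrier. In particular, the loss is a constant above 0 dB. The scheme superposes sketches of integer digits on an analog remainder whose gain is tapered across the subcarriers. It improves on all linear transmitters, linear receivers and modulo-lattice receivers by a factor that can be of order $\sqrt K$.

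## I. Introduction

Over-the-air computing lets an edge server read the sum of many local model updates directly from a wireless multiple-access channel. In the band-limited coordinate descent (BLCD) algorithm of [1], the devices agree on $K$ coordinates in each round and send them over $K$ subcarriers, under individual energy budgets. The resulting mean squared error (MSE) enters the convergence bound, so the transceiver is designed to minimize it.

A main finding of [1] is that power should depend on the gradient values as well as on the channel. Consider one device with update $x$, energy $E$, unit gains and noise variance $\sigma^2$. At high signal-to-noise ratio (SNR), equal scaling of the coordinates gives MSE $\sigma^2K\|x\|_2^2/E$. The generalized water-filling rule of [1] gives $\sigma^2\|x\|_1^2/E$, which can be $K$ times smaller.

However, the optimal receiver coefficients in this rule depend on $x$, which is the quantity being estimated. With several devices, each transmitter also needs the updates of the others. The centralized solution is therefore used in [1] only as a benchmark.

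This leaves three questions. 1) Can any distributed scheme approach the benchmark on the same $K$ subcarriers? 2) Is power allocation enough to do so? 3) How does the loss depend on the number of devices and on the SNR?

Our contributions are as follows.

- We determine the minimax MSE of over-the-air averaging of $\ell_1$-bounded updates, over all distributed transmitters and all receivers. Its ratio to the worst-case MSE of the benchmark is $\Theta(\log(2+1/E_{avg}))$.
- We attain this order with a one-shot scheme that needs no feedback and no extra subcarriers. Its receiver solves $O(\log^2K)$ convex programs.
- We prove that both ends of the link must be nonlinear. In particular, no gradient-aware power allocation reaches the benchmark with the distributed receiver of [1].
- We extend the scheme to frequency-selective gains known only at the transmitters, and to updates that share their large coordinates.

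## II. Related Work

The closest work is [1], which formulates the benchmark and compares distributed heuristics with it numerically. Power control for scalar over-the-air computation is studied in [2], [3], with gradient statistics in [4], and in decentralized form in [5]. Random projections are used for over-the-air learning in [6], [7].

Uncoded transmission is optimal for a sum of i.i.d. Gaussian sources at one channel use per coordinate [8]. Lattice schemes for analog sources appear in [8], [9]. Minimax limits are known for statistical estimation [10] and stochastic optimization [11] over this channel, where sampling noise is part of the error. To our knowledge, neither the minimax communication error studied here nor its relation to the benchmark of [1] has been determined.

Several ingredients of our scheme are known. Digit-wise aggregation appears in [12], and aggregation of counts through common signatures appears in [13]–[15]. Superposing analog and digital signals is classical in joint source-channel coding [16]. Repeatedly reducing a sparse residual with shrinking sketches follows [17], and our recovery lemma is the standard argument of [18]. The converse uses textbook information inequalities [21]. The new element is the tapered analog gain, which makes the digit sums decodable on subcarriers that are already fully occupied, at constant cost.

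## III. Gradient Aggregation over a Multi-Carrier Channel

### A. Transmission Model

We consider one round of BLCD. Device $m$ holds the selected coordinates $x_m\in\mathbb R^K$ of its update, and the server wants $\bar x=\frac1M\sum_m x_m$. The device transmits $s_m\in\mathbb R^K$ with $\|s_m\|^2\le E_m$, and subcarrier $k$ delivers

$$y_k=\sum_{m=1}^M h_{km}s_{km}+\xi_k,\qquad \xi\sim\mathcal N(0,\sigma^2I_K).\tag{1}$$

Norms without a subscript are Euclidean, and logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. The symbol $\asymp$ means equality up to such constants.

### B. Centralized and Distributed Schemes

The benchmark of [1] sets $s_{km}=b_{km}x_{km}$ and estimates $\bar x_k$ by $\alpha_ky_k$. Its MSE is

$$\mathrm{P1}(x)=\min_{\alpha,b\ge0}\ \sum_{k=1}^K\Big[\Big(\alpha_k\sum_m b_{km}h_{km}x_{km}-\bar x_k\Big)^2+\sigma^2\alpha_k^2\Big],\tag{2}$$

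subject to $\sum_k b_{km}^2x_{km}^2\le E_m$ for every $m$. Both $\alpha$ and $b$ depend on all of $x=(x_1,\dots,x_M)$.

**Definition 1.** A *distributed scheme* consists of a shared random seed $\omega$, independent of $(x,\xi)$, transmitters $s_m=\phi_m(x_m,\omega)$ that obey the energy budgets, and a receiver $\hat x=\psi(y,\omega)$.

BLCD already uses a shared seed to select coordinates. Since water-filling is governed by the $\ell_1$ norm, we compare the two kinds of scheme on the class

$$\mathcal X=\{x:\ \|x_m\|_1\le B\ \text{ for all }m\}.$$

The scalar $B$ is known to all nodes, for example as a clipping level. Define

$$\mathrm{MSE}_{cen}=\sup_{x\in\mathcal X}\mathrm{P1}(x),\qquad \mathrm{MSE}_{dis}=\inf_{\text{schemes}}\ \sup_{x\in\mathcal X}\mathbb E\|\hat x-\bar x\|^2.$$

A comparison input by input would be uninformative. Indeed, $\mathrm{P1}(0)=0$, and a distributed receiver with zero error at $x=0$ must output zero almost everywhere.

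## IV. Impact of Decentralization on the Communication Error

**Assumption 1.** All gains equal one and all budgets equal $E$.

By rescaling, this covers flat gains $h_m$ with $E_mh_m^2=E$. We write

$$P=\frac E{\sigma^2},\qquad E_{avg}=\frac{MP}K,\qquad \Lambda=\log\Big(2+\frac1{E_{avg}}\Big).$$

The parameter $E_{avg}$ is the SNR measure used in the experiments of [1].

**Assumption 2.** $\log(3K)\le P\le\exp(10K^{1/5})$.

The lower limit is, up to a constant, the energy a device needs to name one coordinate. The number 10 in the upper limit is arbitrary.

**Theorem 1.** *Under Assumptions 1 and 2, for all $M,K\ge1$,*

$$\mathrm{MSE}_{cen}\asymp\frac{\min\{M,K\}\,B^2}{M^2P},\qquad \frac{\mathrm{MSE}_{dis}}{\mathrm{MSE}_{cen}}\asymp\Lambda.\tag{3}$$

*Proof.* Theorem 3 below evaluates the benchmark, and Theorem 5 gives the lower bound on $\mathrm{MSE}_{dis}$.

If $M>K$, then $\Lambda\asymp1$, and uncoded transmission $s_m=\sqrt E\,x_m/B$ has MSE $KB^2/(M^2P)$.

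If $M\le K$, we apply Theorem 4. Its additive term is absorbed because $MP\le K\exp(10K^{1/5})\le C\exp(cK^{1/4})$. ∎

**Remarks.**

- When $M\le K$ and $E_{avg}\ge1$, the optimal distributed MSE is of order $\sigma^2B^2/(ME)$. It does not grow with the number of coordinates.
- The logarithm at low SNR is the cost of telling the receiver where the large coordinates are.
- At high SNR, the worst-case gain over uncoded transmission is of order $K/M$. It disappears once the devices outnumber the subcarriers.

The next result shows that three standard families of schemes miss this rate.

**Theorem 2.** *Let Assumption 1 hold with $M\le K$, and let $D$ be the worst-case MSE of a scheme on $\mathcal X$.*

*(a) If the transmitters are linear, $s_m=A_m(\omega)x_m$, then for any receiver*

$$D\ge\frac{B^2}{2\pi e\,(K+M^2P/K)}.$$

*(b) If $\hat x=\alpha(x)W(\omega)y$, where the scalar $\alpha(x)$ may depend on all updates, then for any transmitters*

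$$D\ge\frac{B^2}4\min\Big\{1,\frac K{M^2P}\Big\}.$$

*(c) If the receiver uses $y$ only modulo a full-rank lattice whose Voronoi cell has mean squared norm at most $E$, then for any transmitters*

$$D\ge\frac{B^2}{2\pi e\,(K+P)}.$$

Part (a) includes fixed random projections followed by sparse recovery. Part (b) includes the receiver of Scheme 2 in [1], combined with any power allocation. For $M\asymp\sqrt K$ and $P\ge K$ within Assumption 2, all three bounds exceed $\mathrm{MSE}_{dis}$ by a factor of order $\sqrt K$. The proof is in Appendix D.

## V. Communication Error Minimization with and without Global Knowledge

In the proofs and in the description of the scheme, we rescale so that $\sigma=B=1$ and $E=P$.

### A. The Centralized Solution

**Theorem 3.** *Under Assumption 1,*

$$\frac{\min\{M,K\}B^2}{M^2(1+P)}\le\mathrm{MSE}_{cen}\le\frac{\min\{M,K\}B^2}{M^2P}.$$

*Proof.* Let $v_k=\max_m|x_{km}|$. Where $v_k>0$, choose $b_{km}=\sqrt{P/v_k}$ and $\alpha_k=\sqrt{v_k/P}/M$. Elsewhere set both to zero. Device $m$ uses energy at most $P\|x_m\|_1\le P$, and the bias vanishes. Hence

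$$\mathrm{P1}(x)\le\frac{\sum_kv_k}{M^2P}\le\frac{\min\{M,K\}}{M^2P}.\tag{4}$$

For the lower bound, let every $x_m$ be a standard basis vector, with $\min\{M,K\}$ coordinates in use. A coordinate used by $t\ge1$ devices has received amplitude $a\le t\sqrt P$. Its contribution to (2) is at least

$$\min_\alpha\big[(\alpha a-t/M)^2+\alpha^2\big]=\frac{t^2}{M^2(1+a^2)}\ge\frac1{M^2(1+P)}.$$

Summing over these coordinates proves the claim. ∎

### B. A Distributed Solution by Tapered Superposition

Each device splits its scaled update into integer digits and a fractional remainder. Sending the digits separately makes the energy proportional to the $\ell_1$ norm.

The difficulty is that, at high SNR, the remainder needs all $K$ subcarriers and interferes with the digits. We therefore decode each digit sum in stages. Each stage leaves a sparser error, so the next stage needs fewer subcarriers. On a smaller block we can afford to attenuate the remainder more, which in turn lowers the energy that the next stage needs.

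**Parameters.** Fix $n=16^J\le K$ and $g=2^p$, with integers $J,p\ge0$. Let $\ell=\lceil A\log(eK/n)\rceil$, where $A$ is a universal constant fixed in Appendix A. We require $3\ell n\le K$. For $0\le i\le J$, set

$$t_i=n16^{-i},\qquad k_i=\ell n8^{-i},\qquad a_i=\begin{cases}g2^{-i},&p\ge1,\\0,&p=0,\end{cases}$$

$$\beta_i=200\sqrt{\ell2^i}\,(1+a_i),\qquad \beta_*=200g\sqrt\ell.$$

Here $t_i$ is the sparsity handled at stage $i$, $k_i$ is its block size, $a_i$ is the tapered analog gain, and $\beta_i$ is the digit gain.

**Subcarriers.** We partition the $K$ subcarriers into three kinds of block:

- a head block, denoted $*$, of size $k_0$;
- a block $(j,i)$ of size $k_i$, for each $0\le j\le J$ and $j\le i\le i_j:=\min\{3j+p,J\}$;
- a tail block, denoted $\circ$, containing the rest.

The first two kinds use at most $k_0+\sum_i(i+1)k_i\le(1+64/49)\ell n$ subcarriers. The tail therefore has at least $K/5$.

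**Shared matrices.** The seed supplies a Haar-distributed orthogonal $K\times K$ matrix $U$, with row blocks $U_*$, $U_{ji}$ and $U_\circ$. Put $G_*=\sqrt{K/k_0}\,U_*$. The seed also supplies matrices $G_0,\dots,G_J$, where $G_i$ is $\sqrt{K/k_i}$ times $k_i$ rows of a further independent Haar matrix.

The receiver uses the convex program

$$\mathcal D(G,t,u)=\arg\min_v\big\{\|v\|_1:\ \|Gv-u\|\le\sqrt t/100\big\},$$

with ties broken by Euclidean norm.

---

**Algorithm 1: Tapered Superposition**

*Device $m$:*

1. Write $z_m=(n/M)x_m$ as $z_m=\rho_m+\sum_{j=0}^J16^jq_{m,j}$. In each coordinate, $\rho_m$ and $q_{m,j}$ are the fractional part and the base-16 digits of the absolute value, multiplied by the sign.
2. Form $s_m$ from $\beta_*G_*\rho_m$ on the head, $a_iU_{ji}\rho_m+\beta_iG_iq_{m,j}$ on block $(j,i)$, and $a_0U_\circ\rho_m$ on the tail.
3. Transmit $s_m$ if $\|s_m\|^2\le P$. Otherwise stay silent.

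*Receiver:*

4. Compute the coarse remainder $\tilde R=\mathcal D(G_*,n,y_*/\beta_*)$.
5. For each $j$, start from $\hat Q_j=0$. For $i=j,\dots,i_j$, update
$$\hat Q_j\leftarrow\hat Q_j+\operatorname{round}\,\mathcal D\Big(G_i,\ t_i,\ \frac{y_{ji}-a_iU_{ji}\tilde R}{\beta_i}-G_i\hat Q_j\Big),$$
where rounding is coordinatewise to a nearest integer.
6. If $p=0$, set $\hat R=\tilde R$. Otherwise set $\hat R=U^\top v$, where
$$v_*=\sqrt{\frac{k_0}K}\,\frac{y_*}{\beta_*},\qquad v_{ji}=\frac{y_{ji}-\beta_iG_i\hat Q_j}{a_i},\qquad v_\circ=\frac{y_\circ}g.$$
7. Output the projection $\hat x$ of $(\hat R+\sum_j16^j\hat Q_j)/n$ onto the Euclidean unit ball.

---

The exponents make two series converge at once. Undoing the taper at stage $i$ amplifies the noise in proportion to $k_i/a_i^2\propto2^{-i}$. Overcoming the interference there costs energy in proportion to $a_i^2k_i/t_i\propto2^{-i}$.

**Theorem 4.** *Let Assumption 1 hold, with $M\le K$ and $P\ge\log(3K)$. There is a distributed scheme such that, for every $x\in\mathcal X$,*

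$$\mathbb E\|\hat x-\bar x\|^2\le\frac{C\Lambda B^2}{MP}+CB^2e^{-cK^{1/4}}.\tag{5}$$

*Apart from two degenerate cases, the scheme is Algorithm 1 with suitable $n$ and $p$.*

The proof is in Appendices A–C.

### C. A Lower Bound for All Distributed Solutions

**Theorem 5.** *Under Assumption 1, if $P\ge\log(3K)$, then*

$$\mathrm{MSE}_{dis}\ge c\,\Lambda\,\frac{\min\{M,K\}B^2}{M^2P}.$$

The proof is in Appendix D.

## VI. Frequency-Selective Channels and Shared Large Coordinates

We first allow arbitrary positive gains $h_{km}$, known only to device $m$. Let $\varpi_m^2=\frac1K\sum_kh_{km}^{-2}$.

**Corollary 1.** *Set $P=\min_mE_m/(\sigma^2\varpi_m^2)$, and suppose that $M\le K$ and $P\ge\log(3K)$. Then (5) is achievable with the energy budgets met in expectation over the seed.*

*If, in addition, the ratios $E_m/\varpi_m^2$ are equal and $E_mh_{km}^2\ge\sigma^2$ for all $k,m$, then $\mathrm{MSE}_{cen}\ge B^2/(2MP)$. Under Assumption 2, the scheme is then within a factor $C\Lambda$ of the benchmark.*

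*Proof.* Apply a common, independent, uniform cyclic shift to the signals of Theorem 4, and let each device invert its own gains. The receiver undoes the shift and sees a channel with unit gains. The expected energy of device $m$ is at most $\varpi_m^2P\le E_m$.

For the benchmark, let $x_m=e_{m+r}$, with indices modulo $K$. The calculation in Theorem 3, averaged over $r$, gives

$$\mathrm{MSE}_{cen}\ge\frac1{M^2K}\sum_{m,k}\frac1{1+E_mh_{km}^2}\ge\frac1{2M^2}\sum_m\frac{\varpi_m^2}{E_m}=\frac1{2MP}.\qquad∎$$

Next, suppose that the devices tend to have large entries in the same unknown coordinates. We express this by the condition

$$\sum_k\max_m|x_{km}|\le VB,\tag{6}$$

for a known integer $1\le V\le\min\{M,K\}$. By (4), and by the example in Theorem 3 with $V$ coordinates in use, the worst-case benchmark MSE on this subclass is of order $VB^2/(M^2P)$ for $P\ge1$. Doubling the bandwidth suffices to recover this additional gain.

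**Corollary 2.** *Let Assumption 1 hold, with $PV\ge CK$. There is a distributed scheme on $2K$ subcarriers such that, for every $x\in\mathcal X$ satisfying (6),*

$$\|\hat x-\bar x\|^2\le\frac{CVB^2}{M^2P}$$

*with probability at least $1-CMe^{-cK^{1/4}}$.*

The proof is in Appendix E.

## VII. Conclusions

We have determined the price of decentralization for the gradient-aware benchmark of [1], in the worst case over $\ell_1$-bounded updates. It is constant above 0 dB and logarithmic below. Power allocation with a scaled linear receiver cannot attain it, but tapered superposition does.

The results concern orders of magnitude in a single round. Our constants are large and unoptimized, and we report no experiments. Three questions remain open: the price above the SNR range of Assumption 2, the exact price under frequency-selective fading, and whether Corollary 2 holds with only $K$ subcarriers.

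## Appendix: Proofs

### A. Sparse Recovery with Rounding

We use the following known facts [19], [20]. Let $G$ be $\sqrt{K/k}$ times $k$ rows of a Haar orthogonal $K\times K$ matrix. For each fixed $v$,

$$\tfrac12\|v\|\le\|Gv\|\le2\|v\|\tag{7}$$

holds with probability at least $1-2e^{-ck}$. Moreover, there is a universal $C_0\ge1$ with the following property. If $1\le r\le K$ and $k\ge C_0r\log(eK/r)$, then with probability at least $1-2e^{-ck}$, inequality (7) holds for all $r$-sparse vectors simultaneously.

We set $A=2\cdot10^4C_0$. Since $1+i\log16\le2^{i+1}$,

$$C_0\,10^4t_i\log(eK/t_i)\le A\log(eK/n)\,2^it_i\le k_i.$$

The second fact therefore applies to $G_i$ with $r=10^4t_i$, and to $G_*$ with $r=10^4n$.

**Lemma 1.** *Let $t\ge1$ be an integer, and suppose that (7) holds for all $10^4t$-sparse vectors. Let $\|u-Gv\|\le\sqrt t/100$ and $\hat v=\mathcal D(G,t,u)$.*

*(a) If $\|v\|_1\le t$, then $\|\hat v-v\|\le\sqrt t$.*

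*(b) If $v$ is a $t$-sparse integer vector, then $\|\operatorname{round}(\hat v)-v\|^2\le t/16$.*

*Proof.* Put $d=\hat v-v$ and $r=10^4t$. The vector $v$ is feasible, so $\|\hat v\|_1\le\|v\|_1$ and $\|Gd\|\le\sqrt t/50$.

Split $d$ into $r$-sparse pieces $d_0,d_1,\dots$ in decreasing order of magnitude. Then $\|d_{l+1}\|\le\|d_l\|_1/\sqrt r$, so $\sum_{l\ge1}\|d_l\|\le\|d\|_1/\sqrt r$. By (7),

$$\|d_0\|\le2\|Gd_0\|\le2\|Gd\|+4\sum_{l\ge1}\|d_l\|.$$

It follows that

$$\|d\|\le2\|Gd\|+\frac{5\|d\|_1}{\sqrt r}\le\frac{\sqrt t}{25}+\frac{\|d\|_1}{20\sqrt t}.\tag{8}$$

In case (a), $\|d\|_1\le2t$, and (8) gives the claim.

In case (b), let $T$ be the support of $v$. The inequality $\|\hat v\|_1\le\|v\|_1$ implies $\|d_{T^c}\|_1\le\|d_T\|_1$, and hence $\|d\|_1\le2\sqrt t\,\|d\|$. Then (8) gives $\|d\|\le\sqrt t/20$. Rounding at most doubles the distance to an integer in each coordinate, so the squared error is at most $t/100$. ∎

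### B. Performance of Algorithm 1

**Lemma 2.** *Let $A_1=4\cdot10^7$. Suppose that $3\ell n\le K$ and $A_1\ell ng^2\le MP$. For every $x\in\mathcal X$, with probability at least $1-CMe^{-cn^{1/4}}$,*

$$\|\hat x-\bar x\|^2\le\begin{cases}C/n,&p=0,\\ CK/(n^2g^2),&p\ge1.\end{cases}$$

*Proof.* Let $R=\sum_m\rho_m$ and $Q_j=\sum_mq_{m,j}$, so that $n\bar x=R+\sum_j16^jQ_j$. The digits and the remainder of a coordinate have the same sign, so

$$\|\rho_m\|_1+\sum_j16^j\|q_{m,j}\|_1=\|z_m\|_1\le n/M.\tag{9}$$

Thus $\|R\|_1\le n$, and $Q_j$ is a $t_j$-sparse integer vector.

We analyze the system in which no device is silenced. Step 2 shows that it coincides with the actual system on the event defined next.

*Step 1: the good event.* We require four conditions.

1. Inequality (7) holds for $G_*$ on all $10^4n$-sparse vectors, and for each $G_i$ on all $10^4t_i$-sparse vectors.
2. For all devices and blocks, $\|G_*\rho_m\|\le2\|\rho_m\|$ and $\|G_iq_{m,j}\|\le2\|q_{m,j}\|$.
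3. The noise on every block of size $k$ has norm at most $2\sqrt k$.
4. For all blocks $(j,i)$,
$$\|U_{ji}(R-\tilde R)\|\le2\sqrt{\frac{k_i}{K-k_0}}\,\|R-\tilde R\|.$$

Conditions 1 and 2 are covered by Appendix A, and condition 3 by Gaussian concentration.

For condition 4, note that $\tilde R$ depends only on $x$, $U_*$ and the head noise. Given these, the other rows of $U$ form a Haar-distributed orthonormal basis of $\ker U_*$. We apply (7) in this space, of dimension $K-k_0$, to the projection of $R-\tilde R$.

There are at most $CM(J+1)^2$ events, and every block has at least $n^{1/4}$ subcarriers. A union bound gives the stated probability. We assume all four conditions from now on.

*Step 2: energy.* Write $\lambda=200$. For each $j$,

$$\sum_{i\le i_j}\beta_i^2\le2\lambda^2\ell\sum_{i=0}^{3j+p}(2^i+g^22^{-i})\le4\lambda^2\ell(8^jg+g^2)\le8\lambda^2\ell g^216^j.$$

We also have $\|\rho_m\|^2\le\|\rho_m\|_1$ and $\|q_{m,j}\|^2\le15\|q_{m,j}\|_1$. Since $U$ is orthogonal and $a_i\le g$,

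$$\|s_m\|^2\le(4\beta_*^2+2g^2)\|\rho_m\|^2+8\sum_j\|q_{m,j}\|^2\sum_{i\le i_j}\beta_i^2\le A_1\ell g^2\|z_m\|_1.\tag{10}$$

By (9), this is at most $P$. No device is silenced.

*Step 3: the coarse remainder.* The head satisfies

$$\|y_*/\beta_*-G_*R\|\le2\sqrt{\ell n}/\beta_*\le\sqrt n/100.$$

Lemma 1(a) gives $\|\tilde R-R\|\le\sqrt n$. Since $n\le K-k_0$, condition 4 then gives $\|U_{ji}(R-\tilde R)\|\le2\sqrt{k_i}$.

*Step 4: the digit sums.* At stage $i$ for digit $j$, the input to $\mathcal D$ equals $G_i(Q_j-\hat Q_j)$ plus a perturbation of norm

$$\frac{\|a_iU_{ji}(R-\tilde R)+\xi_{ji}\|}{\beta_i}\le\frac{2(1+a_i)\sqrt{k_i}}{\beta_i}=\frac{\sqrt{t_i}}{100}.$$

Suppose that $Q_j-\hat Q_j$ is $t_i$-sparse before this stage, as it is for $i=j$. By Lemma 1(b), its squared norm afterwards is at most $t_i/16$. It is an integer vector, so it has at most $t_i/16$ nonzero entries, and the induction continues.

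Let $\Delta_j$ be the final value of $Q_j-\hat Q_j$. If $i_j=J$, then $\|\Delta_j\|^2\le1/16$, so $\Delta_j=0$. Otherwise $i_j=3j+p$. In both cases,

$$\|\Delta_j\|\le\frac{\sqrt n}{64^jg^2},\qquad\text{and hence}\qquad\sum_j16^j\|\Delta_j\|\le\frac{4\sqrt n}{3g^2}.\tag{11}$$

Moreover, $\Delta_j$ is $t_i$-sparse for every $i\le i_j$. Condition 1 therefore gives $\|G_i\Delta_j\|\le2\|\Delta_j\|$ for these $i$.

*Step 5: the fine remainder.* Suppose that $p\ge1$. Then $\|\hat R-R\|=\|v-UR\|$. The vector $v-UR$ is the sum of a noise term and a term caused by the digit errors.

By condition 3, the noise term has squared norm at most

$$\frac4{g^2}\Big(K+\sum_i(i+1)4^ik_i\Big)\le\frac{4(K+4\ell n)}{g^2}\le\frac{10K}{g^2}.$$

The second term equals $(\beta_i/a_i)G_i\Delta_j$ on block $(j,i)$. Since $i\le3j+p$,

$$\beta_i/a_i=\lambda\sqrt{\ell2^i}\,(1+2^{i-p})\le2\lambda\sqrt{\ell2^i}\,8^j.$$

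By (11), its squared norm is at most

$$\sum_j16\lambda^2\ell\,64^j\,\|\Delta_j\|^2\sum_{i\le3j+p}2^i\le\frac{32\lambda^2\ell n}{g^3}\sum_j8^{-j}\le\frac{CK}{g^2}.$$

Thus $\|\hat R-R\|^2\le CK/g^2$ when $p\ge1$. When $p=0$, Step 3 gives $\|\hat R-R\|^2\le n$. We add the digit error (11) and divide by $n$. The final projection cannot increase the error, because $\|\bar x\|\le1$. ∎

### C. Proof of Theorem 4

Define

$$\Phi(n)=n\lceil A\log(eK/n)\rceil,\qquad H=\min\{K/3,\ MP/A_1\}.$$

First suppose that $\Phi(1)>H$. This gives the two degenerate cases.

- If $H=K/3$, then $K\le C$. Uncoded transmission has MSE $K/(M^2P)\le C/(MP)$.
- Otherwise $MP\le C\log(eK)$, so $\Lambda\ge c\log(eK)\ge cMP$. The estimate $\hat x=0$ has error at most one and satisfies (5).

Now suppose that $\Phi(1)\le H$. Let $n\le K$ be the largest power of 16 with $\Phi(n)\le H$. Then $16n\le K$, and maximality gives $H<\Phi(16n)\le16\Phi(n)$. With $\tau=K/n$, this implies $\tau/\log(e\tau)\le CK/H$. Since $\log(e\tau)\le2\sqrt\tau$, we get $\log(e\tau)\le C\log(2+K/H)$, and therefore

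$$\frac1n\le\frac{C\log(2+K/H)}H.\tag{12}$$

The squared error of Algorithm 1 never exceeds 4. The failure event of Lemma 2 thus contributes at most $CMe^{-cn^{1/4}}$ to the MSE.

*Case $MP<4A_1K$.* Take $p=0$. The hypotheses of Lemma 2 hold because $\ell n=\Phi(n)\le H$. Here $H\asymp MP$, so (12) gives $1/n\le C\Lambda/(MP)$. Also $\Lambda\le\log(3K)\le P$, so $M\le Cn$. The MSE is at most

$$\frac Cn+Cne^{-cn^{1/4}}\le\frac Cn\le\frac{C\Lambda}{MP}.$$

*Case $MP\ge4A_1K$.* Here $H=K/3$, so $n\asymp K$ by (12). Take the largest $p$ with $A_1\ell n4^p\le MP$. Then $p\ge1$ and $g^2\ge MP/(4A_1K)$. By Lemma 2 and $M\le K$, the MSE is at most

$$\frac{CK}{n^2g^2}+CMe^{-cn^{1/4}}\le\frac C{MP}+Ce^{-cK^{1/4}}.\qquad∎$$

### D. Proofs of Theorems 5 and 2

We draw independent random updates in $\mathcal X$, since the worst-case MSE $D$ is at least the average MSE. Given the seed, the transmitted signals are independent, so their covariances add. The Gaussian maximum-entropy bound gives

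$$\mathcal I:=I(x;y\mid\omega)\le\frac K2\log\Big(1+\frac{MP}K\Big)\le\frac{MP}2.\tag{13}$$

If $\bar x$ has differential entropy $h(\bar x)$, the Shannon lower bound gives

$$D\ge\frac K{2\pi e}\exp\Big(\frac{2(h(\bar x)-\mathcal I)}K\Big).\tag{14}$$

**Proof of Theorem 5.**

*Many devices.* Suppose that $M>K$. Assign $\lfloor M/K\rfloor$ devices to each coordinate. Each holds a uniform value in $[-1,1]$ there and zeros elsewhere, and any remaining devices hold zero. The entropy power inequality gives

$$e^{2h(\bar x)/K}\ge\frac{4\lfloor M/K\rfloor}{M^2}\ge\frac2{MK}.$$

Since $MP\ge K$, inequalities (13) and (14) give $D\ge K/(2\pi eM^2P)$. Here $\Lambda\asymp1$, so the claim follows.

*Few devices, dense average.* Suppose that $M\le K$. Partition the coordinates into $M$ sets of size at most $2K/M$. Device $m$ has independent entries, uniform on $[-M/(2K),M/(2K)]$, on its own set and zeros elsewhere. Then $\|x_m\|_1\le1$, and $\bar x$ is uniform on a cube of side $1/K$. Hence

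$$D\ge\frac{e^{-2\mathcal I/K}}{2\pi eK}\ge\frac1{2\pi e(K+MP)}.\tag{15}$$

This proves the claim whenever $\Lambda_0:=\log(K/(MP))<5$.

*Few devices, sparse average.* Suppose that $\Lambda_0\ge5$, so that $\Lambda\asymp\Lambda_0$. Since $P\ge\Lambda_0$, the integer $\nu=\lceil4P/\Lambda_0\rceil$ satisfies $\nu\le5P/\Lambda_0\le P$.

Form $M\nu$ disjoint groups of $w=\lfloor K/(M\nu)\rfloor$ coordinates, and give $\nu$ groups to each device. Independently in each group, place one entry $\pm1/\nu$ with uniform sign and position. Each group then carries one of $2w\ge e^{\Lambda_0}$ equally likely symbols.

The symbols are independent, so their mutual informations with $y$, given $\omega$, sum to at most $\mathcal I$. By Fano's inequality and (13), any decoder has average symbol error probability at least

$$1-\frac{P/(2\nu)+\log2}{\Lambda_0}\ge1-\frac18-\frac{\log2}5>\frac12.$$

Decode each group by the symbol nearest to $M\hat x$. Distinct symbols are at distance at least $\sqrt2/\nu$, so each wrong symbol contributes at least $1/(2\nu^2)$ to $\|M\hat x-M\bar x\|^2$. Therefore

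$$D\ge\frac1{M^2}\cdot\frac{M\nu}2\cdot\frac1{2\nu^2}\ge\frac{\Lambda_0}{20MP}.\qquad∎$$

**Proof of Theorem 2.**

(a) The energy budget at $x_m=e_k$ shows that every column of $A_m$ has squared norm at most $P$. Under the prior used for (15), there are $K$ independent entries, each of variance at most $(M/K)^2$. The received signal therefore has total variance at most $KP(M/K)^2$, and $e^{2\mathcal I/K}\le1+PM^2/K^2$. Substitute this into the first inequality of (15).

(b) Choose a row $W_k$ with $\mathbb E\|W_k\|^2\le\mathbb E\|W\|_F^2/K$, and let $x_m=e_k$ for every $m$. The noise alone gives $D\ge\alpha(x)^2\,\mathbb E\|W\|_F^2$. Since $\|\sum_ms_m\|\le M\sqrt P$, it follows that

$$|\mathbb E\hat x_k|\le M\sqrt{PD/K}.$$

If $D<K/(4M^2P)$, the bias in coordinate $k$ exceeds $1/2$, and so $D>1/4$.

(c) Let $\mathcal L$ be the lattice, and let $u$ be uniform on its Voronoi cell $\mathcal V$. For each value of the seed,

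$$I(x;\,y\bmod\mathcal L)\le\log\operatorname{vol}(\mathcal V)-h(\xi\bmod\mathcal L)=I\big(u;\,(u+\xi)\bmod\mathcal L\big).$$

By data processing, this is at most $I(u;u+\xi)\le\frac K2\log(1+P/K)$. Use this bound in place of $\mathcal I$ in the first inequality of (15). ∎

### E. Proof of Corollary 2

If $\Phi(1)>K/3$, then $K$ is bounded, and the probability bound is trivial for a large enough $C$. Otherwise let $n\le K$ be the largest power of 16 with $\Phi(n)\le K/3$. As in Appendix C, $n\asymp K$.

Expand $z_m=(n/V)x_m$ into digits and a remainder. A coordinate of $Q_j$ can be nonzero only if $\max_m|z_{km}|\ge16^j$. By (6), $Q_j$ is therefore again $t_j$-sparse.

Take the largest $p\ge0$ with $A_1\ell n4^p\le PV$. It exists when $PV\ge A_1K$, and it gives $g^2\ge PV/(4A_1K)$. On the first $K$ subcarriers, send only the digit blocks, with every $a_i$ set to zero. On the other $K$ subcarriers, send $g\rho_m$ uncoded.

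Assume conditions 1–3 of Lemma 2, counting the uncoded subcarriers as one more block. The bound (10) still holds, and $\|z_m\|_1\le n/V$, so the energy budgets are met. Step 4 applies without interference and gives (11). Dividing the uncoded block by $g$ recovers $R$ with error at most $2\sqrt K/g$.

Since $\bar x=\frac V{nM}\big(R+\sum_j16^jQ_j\big)$, the corresponding estimate satisfies

$$\|\hat x-\bar x\|^2\le\frac{CV^2K}{n^2M^2g^2}\le\frac{CV}{M^2P}.$$

The failure probability is at most $CMe^{-cK^{1/4}}$, as in Step 1. ∎
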